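# The Exact Minimax Risk for a Periodic Mean of Longitudinal Data, from Sparse to Dense Uniform Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each of $n$ independent random curves is observed with noise at $m$ independent uniform times. The mean lies in a periodic Besov ball $B^s_{2,\infty}$ or a periodic Sobolev ball, $s>0$, defined through Fourier coefficients. The curves have integrated variance at most $\tau^2$ and the errors have variance at most $\sigma^2$, where $\sigma,\tau>0$. The minimax quadratic risk is known to have order $(nm)^{-2s/(2s+1)}+n^{-1}$. We determine it up to $o((nm)^{-2s/(2s+1)})$, uniformly in $m$. It equals $\tau^2/n$ plus a Pinsker-type term, whose effective noise variance is $\sigma^2+\tau^2$ for sparse designs and $\sigma^2$ for dense designs. At the transition $m\asymp n^{1/(2s)}$ this variance lies strictly between the two, and is given by a variational problem for stationary processes sampled at Poisson times. The bound is attained by an estimator that uses the parameters of the class but not the covariance function.

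**Key words and phrases:** Besov ball, functional data, least favourable process, phase transition, Pinsker constant, Poisson sampling.

## 1. Introduction

A longitudinal study follows $n$ subjects and measures each of them $m$ times. When $m$ is small, estimating the mean curve resembles nonparametric regression. When $m$ is large, the curves are almost completely observed, and the problem resembles averaging $n$ functions. The order of the optimal error in these regimes, and the location of the boundary between them, are well understood.

Orders of magnitude do not show whether the dependence between the measurements of a subject should be used, since estimators that ignore it already have the optimal order. To settle this one needs the exact constant, which is the subject of this paper.

### 1.1. Considered model

We observe
$$Y_{ij}=X_i(T_{ij})+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m,$$
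at independent uniform times, and we estimate $\mu=EX$. Nguyen (2009, Theorem 3.1 and Corollary 3.1) assumed that $X$ has bounded variance and that $\mu$ is a bounded function in a ball of $B^s_{2,\infty}$. It is shown there that a projection estimator has risk at most
$$C\Big[(nm)^{-\frac{2s}{2s+1}}+\frac1n\int_0^1\operatorname{Var}X(u)\,du\Big],\tag{1.1}$$
and that this order is optimal for fixed $m$.

Cai and Yuan (2011) proved that the order (1.1) is minimax for every $m$ over Sobolev classes. Zhang and Wang (2016) analysed local linear smoothers in all sampling regimes, and Gupta and Sriperumbudur (2026) obtained optimal rates by spectral regularization. Kassi and Patilea (2025) and Patilea and Saidi (2026) gave upper bounds with explicit constants, which are optimal in order. For clustered data, Wang (2003) used the within-subject covariance to reduce the variance of kernel estimators. Chen, Fan and Jin (2008) proved minimax efficiency among linear smoothers when the correlation is correctly specified. To our knowledge, the constant in the global minimax risk over all estimators has not been determined across these regimes.

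Let $\mu$ range over a periodic Besov or Sobolev ball of radius $L$, as defined in Section 2. Assume only that $\int\operatorname{Var}X\le\tau^2$ and $\operatorname{Var}\epsilon_{ij}\le\sigma^2$. We prove that, as $n\to\infty$ and uniformly in $m\ge1$, the minimax risk is
$$R_{nm}=\frac{\tau^2}{n}+(1+o(1))\,c_sL^{\frac2{2s+1}}\Big(\frac{\sigma^2+\vartheta(L^2n/m^{2s})\,\tau^2}{nm}\Big)^{\frac{2s}{2s+1}}.\tag{1.2}$$
Here $c_s$ is the constant of the white noise model. The continuous function $\vartheta$, which depends on $s,\sigma,\tau$ and the type of ball, is given by a variational formula.

- If $m\ll n^{1/(2s)}$, then $\vartheta\to1$. In the worst case, all the variation of the curves acts as measurement error.
- If $m\gg n^{1/(2s)}$, then $\vartheta\to0$, and (1.2) gives both the first-order and the second-order term of the risk.
- If $m/n^{1/(2s)}$ has a finite positive limit, then $\vartheta$ has a limit strictly between $0$ and $1$. In this case no linear shrinkage of the pooled empirical Fourier coefficients attains even the leading constant.

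### 1.2. Discussion

- As in Nguyen (2009), the sample paths need no smoothness. We also allow the mean and the pointwise variance to be unbounded. The leading term of the risk is unchanged if both are required to be bounded.
- The design is uniform, the mean is periodic, and the estimator depends on $(s,L,\sigma,\tau)$. We do not treat adaptation. The optimal weights are explicit in the sparse and dense regimes. At the transition they solve a convex problem, and we have no closed form for $\vartheta$.
- Several tools are classical. Gaussian priors that concentrate on the ball, and the Sobolev filter, are due to Pinsker (1980). For the Besov filter see Ermakov (2017). Convexity in the squared coefficients is used as in Donoho, Liu and MacGibbon (1990). Subtracting a pilot estimate is standard in random design regression (Efromovich (1999)). Our dense-design weights apply a control variate within each subject. Kassi and Patilea (2025) use control variates on the pooled sample, and Robins, Li, Tchetgen and van der Vaart (2008) use related $U$-statistic corrections.
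- The main work concerns the transition. We reduce the problem to a game against a stationary covariance, with weights that depend on all the times of a subject. We then identify the limit of this game by placing independent copies of a small problem side by side.

Section 2 describes the model and the limit problem. Section 3 gives the estimator and the upper and lower bounds. Section 4 studies the transition, and Section 5 contains the proofs.

## 2. Model and Limit Problem

Fix $s,L,\sigma,\tau>0$. Identify $[0,1)$ with the circle and put $e_k(u)=e^{2\pi\mathrm iku}$. For $T=(T_1,\dots,T_m)$, let $g(T)$ be the column vector $(g(T_j))_j$. A star denotes conjugate transposition, and $\hat g(x)=\int g(y)e^{-2\pi\mathrm ixy}dy$. Constants $C,c$ never depend on $n$ or $m$.

For a measure $\nu$ on $\mathbb R$, let
$$N(\nu)=\sup_{h>0}h^{2s}\nu\{|x|\ge h\}\quad\text{(Besov case)},\qquad N(\nu)=\int|x|^{2s}d\nu\quad\text{(Sobolev case)}.$$
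All results hold for either choice. A nonnegative sequence is viewed as a measure on $\mathbb Z$, and a nonnegative function as a density. The ball is
$$B(s,L)=\Big\{\mu=\sum_k\alpha_ke_k\ \text{real}:\ N\big((|\alpha_k|^2)_k\big)\le L^2\Big\}.$$
In both cases $\sum_{|k|\ge h}|\alpha_k|^2\le L^2h^{-2s}$, and $\alpha_0$ is unrestricted.

The model is
$$Y_{ij}=\mu(T_{ij})+\delta_i(T_{ij})+\epsilon_{ij}.$$
Let $\mathcal P$ be the set of laws for which $\mu\in B(s,L)$ and the following hold.

- The $T_{ij}$ are i.i.d. uniform.
- The $\delta_i$ are i.i.d., real, centred, jointly measurable processes with $E\|\delta_i\|_2^2\le\tau^2$.
- The $\epsilon_{ij}$ are i.i.d. and centred, with variance at most $\sigma^2$.
- These three families are independent.

We write
$$R_{nm}=\inf_{\hat\mu}\sup_{\mathcal P}E\|\hat\mu-\mu\|_2^2,\qquad r_{nm}=(nm)^{-\frac{2s}{2s+1}},\qquad z_{nm}=\frac{L^2n}{m^{2s}}.$$
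Note that $nr_{nm}=(z_{nm}/L^2)^{1/(2s+1)}$, and that $1/m=o(nr_{nm})$ uniformly in $m$.

### 2.1. White noise constants

In the Besov case, let $\varphi(x)=s/(s+|x|^{2s+1})$. In the Sobolev case, let $\varphi(x)=(1-|x/x_s|^s)_+$ with $x_s^{2s+1}=(s+1)(2s+1)/(2s)$. The constant $c_s=\int\varphi$ equals, respectively,
$$\frac{2\pi s^{1/(2s+1)}}{(2s+1)\sin(\pi/(2s+1))}\qquad\text{and}\qquad(2s+1)^{\frac1{2s+1}}\Big(\frac{2s}{s+1}\Big)^{\frac{2s}{2s+1}}.$$
Put
$$p(z,a)=c_sz^{\frac1{2s+1}}a^{\frac{2s}{2s+1}},\qquad f_\circ=\frac{\varphi}{1-\varphi}.$$
Direct integration gives $N(f_\circ)=1$. Moreover, for every $\nu$,
$$\int(1-\varphi)^2d\nu\le N(\nu)\int(1-\varphi)^2f_\circ=N(\nu)\int\varphi(1-\varphi).\tag{2.1}$$
In the Sobolev case this holds because $(1-\varphi)^2\le|x/x_s|^{2s}$, with equality where $f_\circ>0$. In the Besov case $(1-\varphi)^2$ increases in $|x|$ from $0$, so it is a mixture of indicators of sets $\{|x|\ge h\}$. The density $f_\circ$ gives each such set mass exactly $h^{-2s}$, which proves (2.1).

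### 2.2. The information in one subject

Let $\mathcal V$ be the set of even nonnegative sequences $v$ with $\sum v_k\le\tau^2$. These are the spectra of stationary processes on the circle with variance at most $\tau^2$. Let $\mathcal T$ be the set of even nonnegative sequences $t$ with $N(t)\le nL^2$. For $m$ independent uniform times $T$, define
$$\Sigma_v(T)=\sigma^2\mathrm{Id}+\sum_lv_le_l(T)e_l(T)^*,\qquad J_k=E\big[e_k(T)^*\Sigma_v(T)^{-1}e_k(T)\big],$$
$$S_m(t,v)=\sum_k\frac{t_k}{1+t_kJ_k}.$$
The matrix $\Sigma_v(T)$ is real and is unchanged by a common shift of the times. Also, $e^*\Sigma^{-1}e=\sup_x|x^*e|^2/(x^*\Sigma x)$ does not decrease when a time is added. Hence
$$J_{-k}=J_k,\qquad E[e_k(T)^*\Sigma_v^{-1}e_l(T)]=0\ \ (k\ne l),\qquad\frac1{\sigma^2+\tau^2}\le J_k\le\frac m{\sigma^2}.\tag{2.2}$$

### 2.3. The Poisson problem

Let $\mathcal G$ be the set of real, continuous, compactly supported covariance functions $\gamma$ on $\mathbb R$ with $\gamma(0)\le\tau^2$. Suppose $\gamma$ vanishes outside $[-\rho,\rho]$. Add the origin to a unit-rate Poisson process, and let $\mathcal C$ be the set of its points that can be reached from $0$ by steps of length at most $\rho$. This cluster is almost surely finite. With $\Sigma_\gamma=\sigma^2\mathrm{Id}+(\gamma(y-y'))_{y,y'\in\mathcal C}$, set
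$$I_\gamma(x)=E\sum_{y\in\mathcal C}(\Sigma_\gamma^{-1})_{0y}\cos(2\pi xy).$$
Lemma 5.2 shows that $I_\gamma(x)$ is well defined and is a limit of $J_k/m$, so it lies in $[0,\sigma^{-2}]$. It is the information per observation at frequency $x$. For $z>0$, define
$$V(z)=\sup_{\gamma,f}\Big\{\tau^2-\gamma(0)+\int_{\mathbb R}\frac{f(x)}{1+f(x)I_\gamma(x)}\,dx\Big\},\tag{2.3}$$
where $\gamma\in\mathcal G$ and $f$ is even, continuous and nonnegative with $N(f)\le z$.

By monotone convergence, we may restrict $f$ to have compact support and $N(f)<z$. We may also use increasing limits of such functions. Rescaling $f$ shows that
$$V(z)\le V(cz)\le cV(z),\qquad c\ge1.\tag{2.4}$$

## 3. Estimation of the Mean Function

### 3.1. Estimation with design-dependent weights

A *rule* is a sequence $w=(w_k)_{k\in\mathbb Z}$ of $\mathbb C^m$-valued functions of $T$ such that
$$w_k(T+h)=e_k(h)w_k(T)\ \text{ a.s. for each }h,\qquad\|w\|^2=\sum_kE|w_k(T)|^2<\infty.$$
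Rules form a Hilbert space. Put
$$\lambda_k=E[w_k^*e_k(T)],\qquad H_l=\sum_kE|w_k^*e_l(T)|^2,\qquad D(w)=\sup_l\,(H_l-|\lambda_l|^2).$$

Split the subjects into two halves. From a half of size $n'$, compute the average $\bar Y$ of the $Y_{i1}$ and the pilot estimate
$$\bar Y+\sum_{0<|k|\le n^{1/(2s+1)}}\Big\{\frac1{n'}\sum_i(Y_{i1}-\bar Y)e_{-k}(T_{i1})\Big\}e_k.$$
Let $\tilde\mu_i=\sum_k\tilde\alpha_{ki}e_k$ be the pilot from the half that does not contain subject $i$. The estimator is
$$\hat\mu_w=\sum_k\hat\alpha_ke_k,\qquad\hat\alpha_k=\frac1n\sum_{i=1}^n\Big\{\lambda_k\tilde\alpha_{ki}+w_k(T_i)^*\big(Y_i-\tilde\mu_i(T_i)\big)\Big\}.$$
Taking its real part can only reduce the risk. Finally, let
$$F(w;t,v)=\sum_k|1-\lambda_k|^2t_k+\sum_lH_lv_l+\sigma^2\|w\|^2,\qquad\bar F(w)=\sup_{t\in\mathcal T,\,v\in\mathcal V}F(w;t,v).$$

**Theorem 3.1.** *For all $n\ge2$, $m\ge1$ and every rule $w$,*
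$$n\sup_{\mathcal P}E\|\hat\mu_w-\mu\|_2^2\le\bar F(w)+Cn^{-\frac{2s}{2s+1}}D(w).\tag{3.1}$$
*The convex functional $\bar F$ has a minimizer $w^{\rm opt}$, and*
$$\bar F(w^{\rm opt})=\Phi_{nm}:=\sup_{t\in\mathcal T,\,v\in\mathcal V}S_m(t,v),\qquad D(w^{\rm opt})\le2\Phi_{nm}/\tau^2.\tag{3.2}$$

**Comment 3.1.** The processes in $\mathcal P$ need not be stationary or Gaussian. The shift property of the weights makes the main term depend on the process only through the variances of its Fourier coefficients.

### 3.2. Performance on Besov and Sobolev classes: upper bound

For $a>0$, let $K=(L^2nm/a)^{1/(2s+1)}$. For $0\le\beta\le1$, define the explicit rule $w^{a,\beta}$ by
$$w_k^*y=\frac{\varphi(k/K)}m\sum_{j=1}^my_j\Big\{e_{-k}(T_j)-\frac{\beta}{m-1}\sum_{j'\ne j}\ \sum_{|d|\le K,\,d\ne k}e_{-d}(T_j)e_{d-k}(T_{j'})\Big\}.\tag{3.3}$$
The second term is omitted when $m=1$. It removes a fraction $\beta$ of the first-order sampling error caused by the low frequencies of the subject's own curve.

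Let $\hat\mu_{nm}$ use the rule $w^{\rm opt}$ if $z_{nm}\ge1/\log n$, and the rule $w^{\sigma^2,1}$ otherwise.

**Theorem 3.2.** *As $n\to\infty$, uniformly in $m\ge1$,*
$$\sup_{\mathcal P}E\|\hat\mu_{nm}-\mu\|_2^2\le\frac{V(z_{nm})}n+o(r_{nm}).$$

**Comment 3.2.** The proof shows that the explicit rule $w^{\sigma^2+\tau^2,0}$ attains this bound when $z_{nm}\to\infty$, and that $w^{\sigma^2,1}$ attains it when $z_{nm}\to0$.

### 3.3. Lower bound under Gaussian assumptions

Let $E_{\mu,v}$ refer to $N(0,\sigma^2)$ errors and a stationary Gaussian process $\delta$ with spectrum $v$. Set
$$R^G_{nm}=\sup_{v\in\mathcal V}\ \inf_{\hat\mu}\ \sup_{\mu\in B(s,L)}E_{\mu,v}\|\hat\mu-\mu\|_2^2\ \le\ R_{nm}.$$
Here the estimator may use the covariance.

**Theorem 3.3.** *As $n\to\infty$, uniformly in $m\ge1$,*
$$R^G_{nm}\ge\frac{V(z_{nm})}n-o(r_{nm}).$$
*If $B(s,L)$ is intersected with $\{\|\mu\|_\infty\le L'\}$ for a fixed $L'>0$, the lower bound $(1-o(1))V(z_{nm})/n$ holds.*

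**Corollary 3.1** (Exact minimax risk). *For all $s,L,\sigma,\tau>0$,*
$$\lim_{n\to\infty}\ \sup_{m\ge1}\ (nm)^{\frac{2s}{2s+1}}\Big|R_{nm}-\frac1nV\Big(\frac{L^2n}{m^{2s}}\Big)\Big|=0.$$

**Comment 3.3.** The processes in Theorem 3.3 satisfy $\sup_u\operatorname{Var}X(u)\le\tau^2$. So $V(z_{nm})/n$ is also the exact first-order risk under the boundedness conditions of Nguyen (2009). In the worst case, knowing the covariance and knowing that the data are Gaussian bring no gain at this precision.

## 4. The Transition from Sparse to Dense Designs

**Theorem 4.1.** *The function $V$ is continuous, and for every $z>0$,*
$$\tau^2+p(z,\sigma^2)<V(z)<\tau^2+p(z,\sigma^2+\tau^2).\tag{4.1}$$
*Moreover, $V(z)\ge p(z,\sigma^2+\tau^2)$ for all $z$, and*
$$V(z)=\tau^2+p(z,\sigma^2)+O\big(z^{2/(2s+1)}\big)\quad\text{as }z\to0.$$

Define $\vartheta$ by $V(z)=\tau^2+p(z,\sigma^2+\vartheta(z)\tau^2)$. Corollary 3.1 and Theorem 4.1 give the following.

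**Corollary 4.1.** *Formula (1.2) holds uniformly in $m$. The function $\vartheta$ is continuous with values in $(0,1)$. It tends to $0$ as $z\to0$, and to $1$ as $z\to\infty$.*

**Comment 4.1.** Suppose $z_{nm}\to z\in(0,\infty)$. Consider an estimator that multiplies the pooled empirical Fourier coefficients by deterministic, real, even weights $\lambda_k$, with or without the pilot. Trigonometric projection estimators are of this kind. The corresponding rule is $w_k=\lambda_ke_k(T)/m$, and a finite maximal risk requires $\lambda_0=1$.

Let $\delta$ be a random constant of variance $\tau^2$, let the errors have variance $\sigma^2$, and put $a=\sigma^2+\tau^2$ and $t_k=n|\alpha_k|^2$. By (5.2) below, $n$ times the risk is at least
$$\tau^2+\sum_{k\ne0}\Big\{(1-\lambda_k)^2t_k+\frac{a\lambda_k^2}m\Big\}\ge\tau^2+\sum_{k\ne0}\frac{t_k}{1+t_km/a}.$$
By (5.9), the supremum over $t\in\mathcal T$ is at least $\tau^2+p(z,a)-o(1)$. In view of (4.1), all these estimators miss the minimax constant.

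## 5. Proofs

A statement holds uniformly in $m$ if it holds along every sequence $m=m_n$. We therefore work along sequences, and pass to subsequences when convenient.

### 5.1. Proof of Theorem 3.1

Shifting $T$ by $h$ multiplies $w_k^*e_l(T)$ by $e_{l-k}(h)$. For fixed $k$, these variables are therefore orthogonal for distinct $l$, and centred for $l\ne k$. Hence, for $g=\sum g_le_l$,
$$E[w_k^*g(T)]=\lambda_kg_k,\qquad\sum_kE|w_k^*g(T)|^2=\sum_lH_l|g_l|^2.\tag{5.1}$$
This extends from trigonometric polynomials to $L_2$, because $H_l\le m\|w\|^2$.

*The pilot.* The error $g_i=\mu-\tilde\mu_i=\sum_kg_{ki}e_k$ does not depend on $\alpha_0$, so we may bound it with $\alpha_0=0$. Then $EY_{i1}=0$ and $EY_{i1}^2\le L^2+\tau^2+\sigma^2$. Thus $E\bar Y^2\le C/n$, and each estimated coefficient has mean squared error at most $C/n$. Adding the truncation bias gives $E\|g_i\|_2^2\le Cn^{-2s/(2s+1)}$.

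*The risk.* Write $\hat\alpha_k-\alpha_k=(\lambda_k-1)\alpha_k+A_{k1}+A_{k2}+A_{k3}$, where
$$A_{k1}=\frac1n\sum_i\{w_k(T_i)^*g_i(T_i)-\lambda_kg_{ki}\},$$
$$A_{k2}=\frac1n\sum_iw_k(T_i)^*\delta_i(T_i),\qquad A_{k3}=\frac1n\sum_iw_k(T_i)^*\epsilon_i.$$
The $i$th summand of $A_{k1}$ is centred given the other subjects. The $i$th summands of $A_{k2}$ and $A_{k3}$ are centred and independent given $T_i$ and the other subjects. So the four terms are orthogonal.

Put $t_k=n|\alpha_k|^2$ and $v_l=E|\langle\delta_1,e_l\rangle|^2$. Then $t\in\mathcal T$ and $v\in\mathcal V$, and (5.1) gives
$$nE\|\hat\mu_w-\mu\|_2^2=F(w;t,v)+n\sum_kE|A_{k1}|^2\tag{5.2}$$
when $\operatorname{Var}\epsilon_{ij}=\sigma^2$. For a smaller variance, (5.2) holds with $\le$.

Summands of $A_{k1}$ from the same half are orthogonal. By (5.1), the last term of (5.2) is therefore at most $2D(w)\max_iE\|g_i\|_2^2$. This proves (3.1).

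*The optimal rule.* We have
$$F(w;t,v)=\sum_k\big\{|1-\lambda_k|^2t_k+E[w_k^*\Sigma_vw_k]\big\},$$
and $E[w_k^*\Sigma_vw_k]\ge|\lambda_k|^2/J_k$ by the Cauchy–Schwarz inequality. Minimizing over $\lambda_k$ gives $F(w;t,v)\ge S_m(t,v)$. Equality holds for the rule
$$w_k=\frac{t_k}{1+t_kJ_k}\Sigma_v^{-1}e_k(T).$$
The rule with $w_0=e_0(T)/m$ and all other $w_k=0$ has finite $\bar F$, so $\Phi_{nm}<\infty$. All the minimizers just displayed lie in the weakly compact ball $\sigma^2\|w\|^2\le\Phi_{nm}$.

We apply the minimax theorem of Fan (1953). It gives $\min_x\sup_y=\sup_y\min_x$ for a function that is convex and lower semicontinuous in $x$ on a compact convex set, and concave in $y$ on a convex set. Here $F$ is affine in $(t,v)$. It is convex and continuous in $w$, hence weakly lower semicontinuous. This proves the first part of (3.2).

Taking $v$ supported on $\{l,-l\}$ shows that $\tau^2H_l/2\le\bar F(w)$, which proves the second part. ∎

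### 5.2. The explicit rules

**Lemma 5.1.** *Write $z=z_{nm}$ and $a_1=\sigma^2+\tau^2$.*

*(a) $\bar F(w^{a_1,0})\le\tau^2+p(z,a_1)+a_1/m$ and $D(w^{a_1,0})\le Cz^{1/(2s+1)}$.*

*(b) There is $z_0>0$ such that, for $z\le z_0$ and $n$ large,*
$$\bar F(w^{\sigma^2,1})\le\tau^2+p(z,\sigma^2)+\frac{\sigma^2}m+Cz^{\frac2{2s+1}},\qquad D(w^{\sigma^2,1})\le Cz^{\frac1{2s+1}}.$$

*(c) If $z_{nm}\to z_*\in(0,\infty)$, then $\limsup\bar F(w^{a_1,\beta})<\tau^2+p(z_*,a_1)$ for all sufficiently small fixed $\beta>0$.*

*Proof.* Put $\varphi_k=\varphi(k/K)$, $Q=m^{-1}\sum_k\varphi_k^2$ and $\kappa=(2K+1)/(m-1)$. Terms containing $\kappa$ are absent when $\beta=0$. Note that $K/m=(z/a)^{1/(2s+1)}$ and $p(z,a)=c_saK/m$.

The terms inside the braces in (3.3) are distinct characters of the $m$-dimensional torus. Therefore
$$\|w\|^2\le Q(1+\beta^2\kappa).\tag{5.3}$$
Now take $y=e_l(T)$ in (3.3) and separate the term $d=l$. We find that $w_k^*e_l(T)$ equals $\varphi_k$ times
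$$\mathbf 1_{k=l}+\mathbf 1_{k\ne l}\frac{1-\beta\mathbf 1_{|l|\le K}}m\sum_je_{l-k}(T_j)-\frac\beta{m(m-1)}\sum_{j\ne j'}\ \sum_{|d|\le K,\,d\ne k,l}e_{l-d}(T_j)e_{d-k}(T_{j'}).$$
The three parts involve zero, one and two coordinates, so they are orthogonal. Each character occurs at most twice in the last part, whose second moment is thus at most $2\beta^2\kappa/m$. It follows that $\lambda_k=\varphi_k$ and
$$H_l\le\varphi_l^2+Q\big\{(1-\beta\mathbf 1_{|l|\le K})^2+2\beta^2\kappa\big\}.\tag{5.4}$$

By (2.1) and scaling, $\sum_k(1-\varphi_k)^2t_k\le(aK/m)\int\varphi(1-\varphi)$ on $\mathcal T$. Since $\varphi$ decreases in $|x|$, we have $Q\le(1+K\int\varphi^2)/m$. Hence
$$\sum_k(1-\varphi_k)^2t_k+aQ\le p(z,a)+a/m.\tag{5.5}$$

For (a), combine (5.3) and (5.5) with $H_l\le\varphi_l^2+Q\le1+Q$.

For (b), both $Q$ and $\kappa$ are at most $Cz^{1/(2s+1)}$. Choose $z_0$ so that $Q\le1-\varphi(1)^2$. Then (5.4) gives $H_l\le1+2\kappa Q$ for all $l$, and $D(w)\le Q(1+2\kappa)$. Now use (5.3) and (5.5).

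For (c), $Q$ and $\kappa$ have finite positive limits. If $2\beta Q\le1-\varphi(1)^2$, then (5.4) gives $H_l\le1+Q\{(1-\beta)^2+2\beta^2\kappa\}$ for all $l$. Thus
$$\bar F(w^{a_1,\beta})\le\tau^2+p(z,a_1)+a_1/m-2\beta\tau^2Q+C\beta^2.\qquad∎$$

### 5.3. The Poisson limit

**Lemma 5.2.** *Let $\gamma\in\mathcal G$ and $v^\gamma_k=\hat\gamma(k/m)/m$. For large $m$, $v^\gamma\in\mathcal V$ and $\sum_kv_k^\gamma=\gamma(0)$. For this spectrum, $J_k/m\to I_\gamma(x)$ whenever $m\to\infty$ and $k/m\to x$. If $f\ge0$ is even and continuous with $f(x)=O(x^{-2})$ at infinity, and $t_k=f(k/m)/m$, then*
$$S_m(t,v^\gamma)\to\int\frac f{1+fI_\gamma}.$$

*Proof.* For $m>2\rho$, the periodization of $\gamma(m\,\cdot)$ is continuous and has the nonnegative Fourier coefficients $v_k^\gamma$. These therefore sum to $\gamma(0)$.

By exchangeability, $J_k/m=EW_m$, where
$$W_m=\sum_j(\Sigma^{-1})_{1j}\cos\big(2\pi k(T_j-T_1)\big),\qquad EW_m^2\le\frac1mE|\Sigma^{-1}e_k(T)|^2\le\sigma^{-4}.$$
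Represent the points $m(T_j-T_1)$, $j\ge2$, in $[-m/2,m/2)$. On every bounded window they converge in total variation to a unit-rate Poisson process.

The matrix $\Sigma$ is block diagonal over clusters. So $W_m$ depends only on the cluster of the origin and, continuously, on $k/m$. Since $\mathcal C$ is almost surely finite, $W_m$ converges in law to the variable whose mean defines $I_\gamma(x)$. The second moment bound gives integrability of the limit and convergence of the means.

For the last assertion, write the sum as an integral with $k=\lfloor mx\rfloor$ and use dominated convergence. ∎

### 5.4. Upper bound at the transition

We first express $S_m$ as the error of a prediction problem at one point.

**Lemma 5.3.** *Let $U$ consist of $\ell$ i.i.d. uniform times, where $\ell$ is a bounded random number, not identically zero. Put $\bar J_k=E[e_k(U)^*\Sigma_v(U)^{-1}e_k(U)]$. Let $Z$ and $\Delta$ be centred, mean-square continuous, stationary processes with spectra $t$ and $v$. Let $\mathbf a\in\mathbb C^\ell$ be square integrable, with $(\mathbf a,U)$ independent of $(Z,\Delta)$. Write $E_U$ for integration over $(\mathbf a,U)$ alone. Then, for every $u$,*
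$$E\big|Z(u)-E_U[\mathbf a^*Z(U)]\big|^2+E|\mathbf a^*\Delta(U)|^2+\sigma^2E|\mathbf a|^2\ge\sum_k\frac{t_k}{1+t_k\bar J_k},\tag{5.6}$$
*with equality for some $\mathbf a=\mathbf a(U)$.*

*Proof.* With $c_k=E[\mathbf a^*e_k(U)]$, the left side equals
$$\sum_kt_k|e_k(u)-c_k|^2+E[\mathbf a^*\Sigma_v\mathbf a].$$
Consider the inner product $E[\mathbf a^*\Sigma_v\mathbf b]$. By (2.2), the vectors $\Sigma_v^{-1}e_k(U)$ are orthogonal for it, with squared norms $\bar J_k$. Bessel's inequality gives $E[\mathbf a^*\Sigma_v\mathbf a]\ge\sum_k|c_k|^2/\bar J_k$. Minimizing over each $c_k$ gives (5.6). Equality holds for
$$\mathbf a=\sum_k\frac{t_k}{1+t_k\bar J_k}\,e_{-k}(u)\,\Sigma_v^{-1}e_k(U).\qquad∎$$

**Lemma 5.4.** *If $z_{nm}\to z\in(0,\infty)$, then $\limsup\Phi_{nm}\le V(z)$.*

*Proof.* Here $m\to\infty$, and $\Phi_{nm}$ is bounded by Lemma 5.1(a). Fix $\eta\in(0,1/2)$. From any $(t,v)\in\mathcal T\times\mathcal V$ we construct a pair $(f,\gamma)$ for (2.3) whose value is nearly as large as $S_m(t,v)$. All bounds below are uniform in $(t,v)$.

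*Step 1: truncation.* By monotone convergence we may assume that $t$ has finite support. Replace $t_k$ by $\min\{t_k,1/(\eta J_k)\}$. This divides $S_m(t,v)$ by at most $1+\eta$. After the replacement,
$$\sum_kt_k\le(1+1/\eta)\Phi_{nm}\le C_\eta.$$

*Step 2: the pair $(f,\gamma)$.* Fix a smooth function $\chi$ with compact support in $(0,1)$, such that $0\le\chi\le1$ and $\chi=1$ on a set of measure at least $1-\eta$. Let $q=\lfloor(1-\eta)m\rfloor$ and
$$f(x)=q\sum_kt_k|\hat\chi(qx-k)|^2,\qquad\gamma(y)=\Big(\sum_kv_ke_k(y/q)\Big)\int\chi(x)\chi(x+y/q)\,dx.$$
Then $f$ is even, continuous and rapidly decreasing. Also $\hat\gamma(x)=q\sum_kv_k|\hat\chi(qx-k)|^2$, and $\gamma\in\mathcal G$.

For a finite measure $\nu$ and a measure $\nu'$ of mass at most one,
$$N(\nu*\nu')\le(1+\eta)N(\nu)+C_\eta\,\nu(\mathbb R)\int|x|^{2s}d\nu'.$$
In the Sobolev case, use $|x+y|^{2s}\le(1+\eta)|x|^{2s}+C_\eta|y|^{2s}$. In the Besov case, $|x+y|\ge h$ forces $|x|\ge(1-\varepsilon)h$ or $|y|\ge\varepsilon h$. Take $(1-\varepsilon)^{-2s}=1+\eta$ and apply Markov's inequality to the second event.

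Now $f$ is the convolution of the masses $t_k$, placed at $k/q$, with the density $q|\hat\chi(qx)|^2$. So, for large $n$,
$$N(f)\le(1+\eta)q^{-2s}nL^2+C_\eta q^{-2s}\le z_\eta:=(1+2\eta)(1-\eta)^{-2s}z.$$

*Step 3: independent blocks.* Keep $n$ and $m$ fixed. Let $B$ be a large integer and put $m'=Bq$. For $0\le b<B$, take independent stationary Gaussian processes $Z_b$ and $\Delta_b$ with spectra $t$ and $v$. On $[0,1)$ define
$$\tilde Z(u)=\sum_b\chi(Bu-b)Z_b(Bu-b),\qquad\tilde\Delta(u)=\sum_b\chi(Bu-b)\Delta_b(Bu-b).$$
Let $\xi$ be an independent uniform shift. The processes $Z'=\tilde Z(\cdot+\xi)$ and $\Delta'=\tilde\Delta(\cdot+\xi)$ are stationary on the circle. Their spectra are
$$t'_l=\frac1B\sum_kt_k|\hat\chi(l/B-k)|^2=\frac{f(l/m')}{m'},\qquad v'_l=\frac{\hat\gamma(l/m')}{m'}.$$
Apply Lemma 5.3 to $(Z',\Delta')$, with $m'$ times $T$ and $u=0$. For the optimal $\mathbf a$, the left side of (5.6) equals $S_{m'}(t',v')$.

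Condition on a value of $\xi$ such that $\chi(B\xi-b)=1$ for some $b$. These values have probability at least $1-\eta$. The times $T_j+\xi$ (mod 1) that fall in block $b$, rescaled to $[0,1)$, form a uniform sample $U$ of size $\ell\sim\mathrm{Bin}(m',1/B)$.

The blocks are independent and centred. Discarding the contributions of all other blocks therefore does not increase the first two terms of (5.6). What remains are the corresponding terms for $(Z_b,\Delta_b)$ at the point $B\xi-b$, with weights $\chi(U_j)\mathbf a_j$. These weights have norm at most $|\mathbf a|$. A second application of Lemma 5.3 gives
$$S_{m'}(t',v')\ge(1-\eta)\sum_k\frac{t_k}{1+t_k\bar J_k}.\tag{5.7}$$

*Step 4: conclusion.* The information does not decrease with the number of times, so
$$\bar J_k\le J_k+\sigma^{-2}E[\ell\,\mathbf 1_{\ell>m}].$$
Since $E\ell=q\le(1-\eta)m$, Chernoff's bound shows that the last term tends to zero as $m\to\infty$, uniformly in $B$. By (2.2), $\bar J_k\le(1+\eta)J_k$ for all $k$ and $B$ once $n$ is large.

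Let $B\to\infty$ in (5.7) and use Lemma 5.2. This yields
$$V(z_\eta)\ge\int\frac f{1+fI_\gamma}\ge\frac{1-\eta}{1+\eta}S_m(t,v).$$
With Step 1, $\limsup\Phi_{nm}\le(1+\eta)^2(1-\eta)^{-1}V(z_\eta)$. Let $\eta\to0$ and use (2.4). ∎

### 5.5. Lower bounds

**Lemma 5.5.** *Let $K\asymp(nm)^{1/(2s+1)}$. Let $f\ge0$ be fixed, even, continuous and compactly supported, with $\limsup K^{2s+1}N(f)/(nm)<L^2$. Put $t_k=f(k/K)/m$ for $k\ne0$. For any sequence of spectra $v\in\mathcal V$,*
$$nR^G_{nm}\ge\frac1{J_0}+\sum_{k\ne0}\frac{t_k}{1+t_kJ_k}-o(nr_{nm}).\tag{5.8}$$
*Under the additional restriction $\|\mu\|_\infty\le L'$, the same bound holds with remainder $o(1)$.*

*Proof.* Take any $t_0>0$. Give the coefficients of $\mu$ in the real trigonometric basis independent centred Gaussian priors, with variance $t_k/n$ at frequency $k$. Coordinates of variance zero are omitted.

Given the times, the posterior is Gaussian. By (2.2), the expectation of its precision matrix is diagonal, with entries $n/t_k+nJ_k$. Matrix inversion is operator convex. By Jensen's inequality, the Bayes risk of each coordinate at frequency $k$ is at least $t_k/\{n(1+t_kJ_k)\}$.

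Let $\mathcal E=\{\mu\in B(s,L)\}$. This event depends only on $\mu^\circ=\mu-\alpha_0$. Convergence of Riemann sums, uniform over the tails in the Besov case, gives
$$N(t)=\frac{K^{2s+1}}m\,\big(N(f)+o(1)\big)\le n(L^2-c).$$
The variable $N((|\alpha_k|^2)_k)$ is a maximum of at most $CK$ sums. Each sum has mean at most $L^2-c$, and combines at most $CK$ independent $\chi^2_1$ variables with weights at most $C/K$. Bernstein's inequality gives $P(\mathcal E^c)\le CKe^{-cK}$.

Use the prior conditioned on $\mathcal E$, and split the loss into the parts for $\alpha_0$ and for $\mu^\circ$.

- For $\alpha_0$, reveal $\mu^\circ$. The preceding Gaussian calculation bounds the Bayes risk below by $t_0/\{n(1+t_0J_0)\}$.
- For $\mu^\circ$, we have $\|\mu^\circ\|_2\le L$ on $\mathcal E$, so it suffices to consider estimators of norm at most $L$. For these, the conditioned Bayes risk is at least the unconditioned one minus
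$$E\big[(L+\|\mu^\circ\|_2)^2\mathbf 1_{\mathcal E^c}\big]\le CP(\mathcal E^c)^{1/2}=o(r_{nm}).$$

The remainder does not depend on $t_0$. Letting $t_0\to\infty$ proves (5.8).

For the bounded class, keep $t_0$ fixed. The function $\mu^\circ$ is a Gaussian trigonometric polynomial of degree $O(K)$, with pointwise variance $O(K^{-2s})$. Its supremum norm is at most twice its maximal modulus on a suitable grid of $O(K)$ points. Thus
$$P(\|\mu\|_\infty>L')\le CKe^{-cK^{2s}}+2e^{-cn/t_0}.$$
Add the condition $\|\mu\|_\infty\le L'$ to $\mathcal E$, and apply the truncation argument to the whole of $\mu$. This costs $o(1/n)$. Finally,
$$\frac1{J_0}-\frac{t_0}{1+t_0J_0}\le\frac{(\sigma^2+\tau^2)^2}{t_0},$$
and $t_0$ is arbitrary. ∎

We apply the lemma to three processes. For the first two, take $K=(L^2nm/a)^{1/(2s+1)}$ and $f=af_1$ with $N(f_1)<1$. Then
$$\sum_{k\ne0}\frac{t_k}{1+t_km/a}=(1+o(1))\,\frac{p(z_{nm},a)}{c_s}\int\frac{f_1}{1+f_1}.\tag{5.9}$$
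As $f_1$ increases to $f_\circ$, the integral tends to $c_s$. We also use that $\Sigma_v\succeq v_0e_0(T)e_0(T)^*$, which implies $1/J_0\ge v_0$.

*A random constant.* Take $v_0=\tau^2$ and $a=\sigma^2$. Since $J_k\le m/\sigma^2$,
$$nR^G_{nm}\ge\tau^2+(1-o(1))\,p(z_{nm},\sigma^2).\tag{5.10}$$

*A rapidly oscillating process.* Take $v_k=\tau^2(2A+1)^{-1}\mathbf 1_{|k|\le A}$ and $a=\sigma^2+\tau^2$. For fixed $m$, $\Sigma_v\to a\,\mathrm{Id}$ almost surely as $A\to\infty$. By dominated convergence we can choose $A=A_n$ such that
$$\sup_kJ_k\le mE\|\Sigma_v^{-1}\|_{\rm op}\le(1+1/n)\,m/a.$$
Therefore
$$nR^G_{nm}\ge(1-o(1))\,p(z_{nm},\sigma^2+\tau^2).\tag{5.11}$$

*Correlation at the scale of the sampling gaps.* Suppose $z_{nm}\to z\in(0,\infty)$. Take $K=m$, $N(f)<z$, and $v_k=v_k^\gamma+(\tau^2-\gamma(0))\mathbf 1_{k=0}$. Then $1/J_0\ge\tau^2-\gamma(0)$ and $\Sigma_v\succeq\Sigma_{v^\gamma}$. Apply Lemmas 5.5 and 5.2, and take the supremum over $(f,\gamma)$. This gives
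$$\liminf nR^G_{nm}\ge V(z).\tag{5.12}$$

Theorem 3.1 shows that $nR^G_{nm}\le nR_{nm}\le(1+o(1))\Phi_{nm}$. Together with Lemma 5.4 and (5.12), this proves
$$\lim nR^G_{nm}=\lim\Phi_{nm}=V(z)\qquad\text{whenever }z_{nm}\to z\in(0,\infty).\tag{5.13}$$

### 5.6. Proof of Theorem 4.1

Given $z$, apply (5.13) with $m=\lceil(L^2n/z)^{1/(2s)}\rceil$. Lemma 5.1(c) gives the strict upper bound in (4.1). In particular $V$ is finite, so it is continuous by (2.4). Inequality (5.11) gives $V(z)\ge p(z,\sigma^2+\tau^2)$. Lemma 5.1(b) gives
$$V(z)\le\tau^2+p(z,\sigma^2)+Cz^{2/(2s+1)},\qquad z\le z_0.$$

It remains to prove the strict lower bound in (4.1). Let $g(y)=(1-|y|/\rho)_+$ and $\gamma=\varepsilon g$, where $0<\varepsilon\le\tau^2$. Let $G$ be the matrix with entries $g(m|T_j-T_{j'}|)$, with distances taken on the circle. For large $m$ it is positive semidefinite, so
$$(\sigma^2\mathrm{Id}+\varepsilon G)^{-1}\preceq\sigma^{-2}\mathrm{Id}-\varepsilon\sigma^{-4}G+\varepsilon^2\sigma^{-6}G^2.$$
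Furthermore,
$$\frac1mE[e_k(T)^*Ge_k(T)]=1+\Big(1-\frac1m\Big)\hat g(k/m),$$
$$\frac1mE|Ge_k(T)|^2\le E\{1+\mathrm{Bin}(m-1,2\rho/m)\}^2\le C_\rho.$$
Lemma 5.2 now gives, for all $x$,
$$\sigma^4\{\sigma^{-2}-I_\gamma(x)\}\ge\varepsilon\{1+\hat g(x)\}-C_\rho\varepsilon^2.$$

Put $h=(z/\sigma^2)^{1/(2s+1)}$, $f=\sigma^2f_\circ(\cdot/h)$ and $\psi=\varphi(\cdot/h)$. Then $N(f)=z$, and $f$ is an increasing limit of functions allowed in (2.3). Also $f/(1+f/\sigma^2)=\sigma^2\psi$, whose integral is $p(z,\sigma^2)$. By convexity of $I\mapsto f/(1+fI)$,
$$\frac f{1+fI_\gamma}\ge\sigma^2\psi+\sigma^4\psi^2(\sigma^{-2}-I_\gamma).$$
Hence
$$V(z)\ge\tau^2+p(z,\sigma^2)+\varepsilon\Big\{\int\psi^2+\int\psi^2\hat g-1\Big\}-C_\rho\varepsilon^2\int\psi^2.$$
The Fejér density $\hat g$ concentrates at $0$ as $\rho\to\infty$, so $\int\psi^2\hat g\to\psi(0)^2=1$. Choose $\rho$ so that the expression in braces is positive, and then choose $\varepsilon$ small. ∎

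### 5.7. Proof of Theorems 3.2 and 3.3

We first check that the last term of (3.1) is $o(nr_{nm})$ for $\hat\mu_{nm}$. When $w^{\sigma^2,1}$ is used, this follows from Lemma 5.1(b). When $w^{\rm opt}$ is used, (3.2) and Lemma 5.1(a) bound the term by $Cn^{-2s/(2s+1)}(1+nr_{nm})$, while $nr_{nm}\ge c(\log n)^{-1/(2s+1)}$.

We may assume that $z_{nm}$ converges in $[0,\infty]$.

- If the limit is finite and positive, both bounds follow from (5.13) and the continuity of $V$.
- If $z_{nm}\to\infty$, then $V(z_{nm})=p(z_{nm},\sigma^2+\tau^2)+o(nr_{nm})$ by Theorem 4.1. The upper bound follows from $\Phi_{nm}\le\bar F(w^{\sigma^2+\tau^2,0})$ and Lemma 5.1(a). The lower bound is (5.11).
- If $z_{nm}\to0$, then $V(z_{nm})=\tau^2+p(z_{nm},\sigma^2)+o(nr_{nm})$ by Theorem 4.1. Whichever rule is used, its value of $\bar F$ is at most $\bar F(w^{\sigma^2,1})$, so Lemma 5.1(b) gives the upper bound. The lower bound is (5.10).

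Under the restriction $\|\mu\|_\infty\le L'$, the bounds (5.10)–(5.12) hold with an additional remainder $o(1)$, by Lemma 5.5. Since $V(z_{nm})\ge c(1+nr_{nm})$, the last assertion of Theorem 3.3 follows. ∎
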